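# Remote State Estimation in Cognitive Radio Sensor Networks without a Base Station: Single-User Stability Thresholds at a Quadratic Price

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study remote estimation of linear Gaussian plants by $N$ secondary users (SUs) sharing a slotted collision channel. There is no base station and no feedback. Each SU senses perfectly whether a primary user (PU) blocks it, and never learns whether its packets arrive. Schedules that ignore the sensing history can stabilize only a bounded number of identical, exponentially unstable plants under independent PU activity. We show that this history removes the limit. For independent plants and PU activity that is i.i.d. in time, a counter and an unsynchronized timer at each SU give mean-square stability whenever each SU would be stable sending its raw measurement in every free slot of a private channel. This holds for every $N$, under any correlation between the SUs' channels, and at an arbitrarily small communication rate. We then determine the cost of having no feedback. Consider identical, exponentially unstable plants inside the single-user stability region, with a common clock and PU activity that is i.i.d. across slots and SUs. The least mean-square error is $\exp(\Theta(N^2))$, whereas broadcast acknowledgments achieve $\exp(O(N))$. The lower bound covers all feedback-free event triggers and encoders, and estimators that use the information in idle slots and collisions.

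**Index Terms**—Cognitive radio sensor network; Collision channel without feedback; Kalman filtering with intermittent observations; Stability region.

## I. Introduction

In a cognitive radio sensor network (CRSN), sensors are secondary users (SUs) of a licensed band and may transmit only when the primary users (PUs) leave it free [1]. Huang et al. [2] formulated remote state estimation over such a network. They adapted the stochastic event triggers of Han et al. [3] to a randomly available channel, derived the minimum mean squared error (MMSE) estimator, and bounded its mean error covariance. In their model a base station gathers the measurements of all SUs, so there is effectively one user. Their schedule for unstable plants also needs feedback. They left several SUs without a base station as future work.

The first question about such a network is whether the error can be kept bounded. For one sensor this is the critical value problem of Sinopoli et al. [4], advanced by Mo and Sinopoli [5] and solved by Park and Sahai [6]. For an unstable detectable plant without eigenvalue cycles the threshold is $\rho(A)^2q=1$, where $q$ is the probability of losing a slot. For several plants, Liu et al. [7] found a necessary and sufficient condition when a gateway schedules the sensors using the age of each estimate. Han et al. [8] let each sensor react to the channel use of the others.

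Without coordination, packets collide. Gatsis et al. [9] designed random access policies that depend on the current local channel state. The collision channel without feedback goes back to Massey and Mathys [10]. It has been studied through protocol sequences [11] and, recently, age of information [12]. In these schemes an SU's attempts do not depend on what it sensed in earlier slots. Proposition 1 shows that, for exponentially unstable plants, this limits the number of SUs that can be supported.

In this paper we use the one signal that an SU does have: the record of when it was blocked. We arrange that sustained collisions can be caused only by SUs that are themselves being blocked. Almost every slot of a long outage then requires a blocking event somewhere in the network, so the outage decays at the single-user exponent. The main contributions are as follows.

1. **Stability Region.** For independent plants, feedback-free and unsynchronized SUs attain their single-user thresholds simultaneously (**Theorem 1**). Without eigenvalue cycles, the region for detectable plants is exactly $\rho(A_i)^2q_i<1$ for all $i$, and this extends to finite-state Markov PUs (**Corollaries 1, 2**). Theorem 1 also gives a sufficient condition for coupled plants.
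2. **Quadratic Upper Bound.** For identical plants, spatially independent PUs and a common clock, an adaptive schedule achieves error $\exp(O(N^2))$ throughout the single-user region (**Theorem 2**).
3. **Matching Converse.** In the same setting with $\rho(A)>1$, every feedback-free schedule has error $\exp(\Omega(N^2))$ (**Theorem 3**). Acknowledgments reduce the exponent to $O(N)$ (**Proposition 2**).

To the best of our knowledge these results are new. The single-user criterion is that of [6], and we credit other borrowed ideas where they are used.

Section II gives the model. Section III treats the stability region and Section IV the growth of the error. Section V contains an example, and Section VI concludes. The proofs are in the Appendix.

*Notations:* $\rho(\cdot)$ is the spectral radius and $\|\cdot\|$ the Euclidean norm. Logarithms are natural, and $H(\cdot)$ is the binary entropy function. A dyadic interval is a set of integers $[ja,(j+1)a)$ with $a$ a power of two. The letter $c$ denotes positive constants that may change from line to line.

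## II. Problem Formulation

### A. System structure

Consider
$$
x_{k+1}=Ax_k+w_k,\qquad y_k^i=C_ix_k+v_k^i,\qquad i=1,\dots,N, \tag{1}
$$
where $x_k\in\mathbb R^n$ and SU $i$ measures $y^i_k$. The vectors $x_0,w_k,v_k^i$ are independent zero-mean Gaussians with covariances $\Pi_0\ge0$, $Q>0$ and $R_i>0$. Let $\sigma^2$ be the least eigenvalue of $Q$.

The plant is *decoupled* if it consists of $N$ independent plants with states $x^i_k$ and matrices $A_i$, and SU $i$ measures only $x_k^i$. This is the system that the base station aggregates in [2].

Slot $k$ is *free* for SU $i$ if $\eta_k^i=1$ and *busy* if $\eta_k^i=0$. The vectors $\eta_k=(\eta_k^1,\dots,\eta_k^N)$ are independent of the plant and, except in Corollary 2, i.i.d. in $k$, with
$$
q_i\triangleq\Pr(\eta_k^i=0)\in(0,1).
$$
Different SUs may be blocked by different PUs, so the joint law of the components is arbitrary. If the components are independent, we call the PUs *spatially independent*.

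SU $i$ senses $\eta_k^i$ and makes a transmission decision $u_k^i\in\{0,1\}$ with $u_k^i\le\eta_k^i$. If exactly one SU transmits, its packet and identity are *delivered* to the estimator. Otherwise the estimator observes "idle" or "collision".

Schedules may use a random seed, private or shared, that is independent of the plant and the PUs. The estimator knows the seed and $\eta_0,\eta_1,\dots$. Our constructions use only the delivered packets, so this knowledge only strengthens the converses.

We distinguish four overlapping classes of causal schedules.

1. *Feedback-free:* the decision and packet of SU $i$ are measurable functions of $k$, the seed, $y^i_0,\dots,y^i_k$ and $\eta_0^i,\dots,\eta_k^i$. This includes all open-loop event triggers and local encoders.
2. *Data-independent:* decisions depend only on time, the seed and the PU process, and the packet is $y_k^i$.
3. *Oblivious:* data-independent with $u_k^i=a_k^i\eta_k^i$, where $a_k^i$ is a function of the seed. Examples are time division, feedback-free ALOHA and protocol sequences.
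4. *Primitive:* decisions and packets depend on the plant only through the measurements $y_l^j$ with $\eta_l^j=1$. Feedback and central coordination are allowed. Both triggers of [2] are primitive.

### B. Problem of Interest

Let $\hat x_k^-$ be the MMSE estimate of $x_k$ from the slots before $k$. Define the error and the communication rate by
$$
J\triangleq\limsup_{k\to\infty}\mathbb E\|x_k-\hat x_k^-\|^2,\qquad
\gamma\triangleq\limsup_{t\to\infty}\frac1t\sum_{k<t}\sum_{i}\mathbb E[u_k^i].
$$
A schedule is *stable* if $J<\infty$. Under a data-independent schedule, the MMSE estimator is the Kalman filter with intermittent observations.

**Problem 1.** When does a stable feedback-free schedule exist, and how does the least achievable $J$ grow with $N$?

The following baseline shows the difficulty.

**Proposition 1.** Consider $N$ identical decoupled plants with spectral radius $\rho>1$, and spatially independent PUs with $q_i=q$. If some oblivious schedule is stable, then
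$$
\rho^{2N}\min\{q,1/2\}<1 .
$$

*Proof:* See Appendix D. ∎

## III. Unsynchronized Scenario

### A. From Outage to Estimation Error

Call an eigenvalue *unstable* if its modulus is at least one. Let $p$ be the least positive integer such that every root of unity that is a ratio of two unstable eigenvalues of $A$ is a $p$-th root of unity. We say that $A$ has *no eigenvalue cycles* if $p=1$.

For a complex eigenvector $\zeta$ of $A^p$ with unstable eigenvalue $\mu$, put
$$
q_r(\zeta)\triangleq\min\big(\{q_i:C_iA^r\zeta\ne0\}\cup\{1\}\big),\qquad
\kappa\triangleq\max_{(\mu,\zeta)}\Big(|\mu|^2\prod_{r=0}^{p-1}q_r(\zeta)\Big)^{1/p}. \tag{2}
$$
The maximum is over finitely many values. Set $\kappa=0$ if $\rho(A)<1$.

For $N=1$, the condition $\kappa<1$ is a form of the criterion of [6]. For a decoupled plant,
$$
\kappa=\max_i\kappa_i, \tag{3}
$$
where $\kappa_i$ is the quantity (2) for plant $i$ alone (see Appendix A). If plant $i$ is detectable, has no eigenvalue cycles and satisfies $\rho(A_i)\ge1$, then $\kappa_i=\rho(A_i)^2q_i$.

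Split time into $p$ *lanes*. Lane $r$ consists of the slots $jp+r$, indexed by $j$. A *cube* in a lane is a set of indices
$$
\Big\{j+\sum_{l\in\mathcal L}d_l:\ \mathcal L\subseteq\{1,\dots,n\}\Big\}
$$
with positive integers $d_1,\dots,d_n$. Its *span* is $\sum_ld_l$. It is *delivered by SU $i$* if each of its slots carries a delivered packet of SU $i$.

**Lemma 1.** Let $\kappa<1$. There is $\varepsilon>0$ with the following property. Consider a data-independent schedule whose delivery patterns in different lanes are independent. Suppose that, for some $K,D\ge1$ and all $i$ and $t$, any $t$ consecutive slots of a lane contain a cube of span at most $D$ delivered by SU $i$, except with probability at most $K(q_i+\varepsilon)^t$. Then
$$
J\le cK^p,
$$
where $c$ depends only on the model (1), the $q_i$ and $D$.

*Proof:* See Appendix A. ∎

Cubes are supplied by a lemma of Szemerédi [13].

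**Lemma 2.** For every $\delta>0$ and all sufficiently large $D$, any set of at least $\delta D$ slots out of $D$ consecutive ones contains a cube.

*Proof:* Call the set $\mathcal Z$. Some difference $d>0$ occurs between at least $\binom{|\mathcal Z|}2/D\ge\delta^2D/4$ pairs of its elements. Apply induction on the number of generators to $\mathcal Z\cap(\mathcal Z-d)$, and add the generator $d$. ∎

### B. Frame-Quota Schedule

In each lane separately, SU $i$ uses the following rule.

> Divide the lane into frames of $D_i$ slots, starting at an arbitrary offset. Transmit the current measurement in the first $\nu_i$ free slots of every frame.

Number the SUs so that $q_1\ge\dots\ge q_N$. For an integer $1/\beta\ge10$ and a large multiple $D_1$ of $5^N/\beta$, set
$$
D_i=\beta^{1-i}D_1,\qquad \nu_i=\beta\,5^{\,i-N}D_i. \tag{4}
$$

The quota $\nu_i$ is too large to be destroyed by the SUs with smaller indices. An SU with a larger index normally meets its quota early in its long frame and then stays silent. It interferes for longer only while it is being blocked, which is no more likely than SU $i$ being blocked.

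Call a frame of SU $i$ *good* if at least $\nu_i/2$ of its packets in that frame are delivered.

**Lemma 3.** For every $\varepsilon>0$ and all sufficiently small $\beta$, there is $K$ such that the following holds for all offsets, all $i$ and all $t$. Any $t$ consecutive slots of a lane contain a good frame of SU $i$, except with probability at most $K(q_i+\varepsilon)^t$.

*Proof:* See Appendix B. ∎

**Theorem 1.**

(a) Suppose $\kappa<1$. For every $\gamma_0>0$, there is a frame-quota schedule that is stable and has $\gamma\le\gamma_0$ for all clock offsets.

(b) Suppose $\kappa\ge1$. Then $J=\infty$ in each of the following cases.

1. The plant is decoupled and the schedule is primitive. This remains true if every SU has a private channel.
2. The plant is decoupled, no $A_i$ has eigenvalue cycles, and the schedule is feedback-free.
3. The PUs are spatially independent with all $q_i\le1/2$, and the schedule is data-independent with $u_k^i$ a function of $k$, the seed, $\eta_k^i$ and $\eta_0,\dots,\eta_{k-1}$. The plant may be coupled, and any feedback about past slots is allowed.

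*Proof:* For (a), take $\varepsilon$ from Lemma 1. Choose $\beta\le4\gamma_0/5$ small enough for Lemma 3. Then $\gamma\le\sum_i\nu_i/D_i\le5\beta/4\le\gamma_0$.

A good frame has delivery density at least $\beta5^{-N}/2$. For large $D_1$ it therefore contains a delivered cube, by Lemma 2, of span at most $D_N$. The lanes are independent because they use separate counters and disjoint slots. Lemmas 1 and 3 give $J<\infty$.

Part (b) is proved in Appendix C. ∎

By (3), decoupled SUs thus lose nothing, as far as stability is concerned, by sharing one channel without any coordination.

**Corollary 1.** Consider $N$ decoupled detectable plants without eigenvalue cycles. A stable feedback-free schedule exists if and only if
$$
\rho(A_i)^2q_i<1\qquad\text{for all }i .
$$

**Corollary 2.** Corollary 1 remains true when $\eta_k$ is a function of a stationary irreducible finite Markov chain. In this case $q_i$, assumed to lie in $(0,1)$, denotes the spectral radius of the transition matrix restricted to the states in which SU $i$ is busy.

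*Proof:* See Appendix D. ∎

## IV. Synchronized Scenario

The frames in (4) grow exponentially with $N$, so they give a very poor bound on $J$. We now determine how large the error has to be.

Throughout this section there are $N$ decoupled copies of one fixed plant, with spectral radius $\rho$. The PUs are spatially independent with $q_i=q$, and the SUs have a common clock. The symbols $n$, $p$ and $\kappa$ refer to one copy. Let $J_N^*$ be the infimum of $J$ over all feedback-free schedules. The constants $c_1,c_2,c_3,N_0$ depend only on the plant and $q$.

### A. Performance Analysis

**Theorem 2.** If $\kappa<1$, then for every $N$ there is a deterministic, data-independent, feedback-free schedule with $J\le\exp(c_2N^2)$.

**Theorem 3.** If $\rho>1$, then $J_N^*\ge\exp(c_1N^2)$ for all $N\ge N_0$, with $c_1>0$.

Consequently, whenever $\rho>1$ and $\kappa<1$,
$$
\log J_N^*=\Theta(N^2).
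$$

**Proposition 2.** If $\kappa<1$ and each delivery is acknowledged to all SUs, then some schedule has $J\le\exp(c_3N)$.

Theorem 2 and Proposition 2 are proved in Section IV-B, and Theorem 3 in Section IV-C.

### B. Backoff Driven by Primary Users

In our schedule an SU attempts more often when its attempts are blocked, and less often when they are not. The multiplicative update resembles controlled ALOHA [14], with local sensing in place of collision feedback. Quotas of different sizes play the part of the power levels in ALOHA with capture [15]. Each lane runs its own copy of the schedule.

*Blocks.* Take $\varepsilon$ from Lemma 1 for one copy, reduced if necessary so that $q+\varepsilon<1$. Choose an integer $1/\beta\ge34$ such that
$$
(q+\varepsilon/2)^{1-17\beta}\le q+\varepsilon,
$$
and put $h=\beta^2$ and $L=\beta^{-3}$. Choose an integer $1/\delta$ such that $e^{H(\delta)}q^{1-\delta}\le q+\varepsilon/4$.

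For a positive integer $\nu(0)$, set $\nu(\ell)=\nu(0)(2L)^\ell$ and $b=\nu(L)/\delta$. A *block* consists of $b$ consecutive slots of the lane. It is *open* for an SU if at least $\nu(L)$ of its slots are free for that SU, and *closed* otherwise. A block is closed with probability at most
$$
\binom b{\delta b}q^{(1-\delta)b}\le\bar q\triangleq(q+\varepsilon/4)^b .
$$
Take $\nu(0)$ so large that any $\nu(0)$ slots of a block contain a cube (Lemma 2), and that
$$
2^{16/\beta}\bar q\le(q+\varepsilon/2)^b. \tag{5}
$$
None of these parameters depends on $N$.

*Rounds.* Let $M\in[N,2N)$ and $s\in[c_0M,2c_0M)$ be powers of two, where $c_0=c_0(\beta)\ge8/\beta$ is fixed in Lemma 5. A *round* consists of
$$
T=\beta^{-4}sM=O(N^2)
$$
blocks. In the rest of this subsection, $k=0,\dots,T-1$ indexes the blocks of a round.

*Tickets.* A fixed table gives each SU a finite set of *tickets* for each block. A ticket has a price in $[0,2/\beta]$ and a rank in $\{1,\dots,L\}$.

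An SU with *intensity* $\phi$ *plays* its tickets of price at most $\phi$. If it plays any, it *attempts* the block. This means that it transmits in its first $\nu(\ell)$ free slots of the block, where $\ell$ is the highest rank it plays.

A played ticket *wins* if at most $L$ other tickets are played in that block, by all SUs together, and all of them have lower rank. Suppose that a ticket of rank $\ell$ wins in a block that is open for its owner. The owner sends $\nu(\ell)$ packets, and the others send at most $L\nu(\ell-1)=\nu(\ell)/2$. The owner therefore delivers a cube.

*Intensities.* The possible intensities are $\phi(z)=e^{h^2z}/M$ for *levels* $z=0,\dots,Z$, where $Z$ is the largest integer with $\phi(Z)\le2/\beta$.

**Algorithm 1** (one round at one SU)

1. Set $z=0$ and $a=sM$.
2. Use intensity $\phi=\phi(z)$ for the next $a$ blocks. These blocks form a *window*.
3. Let $B$ be the number of attempted blocks in the window that were closed, capped at $s$. Set $g=(B-\beta\phi a)/s$.
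4. Let $z'$ be $z+\lfloor g/h\rfloor$ clipped to $[0,Z]$, and let $\phi'=\phi(z')$.
5. If $a\phi'>s$, set $a'=a/2$. If $2a\phi'\le s$ and the number of elapsed blocks is a multiple of $2a$, set $a'=2a$. Otherwise set $a'=a$.
6. Replace $(z,a)$ by $(z',a')$, and return to step 2 unless the round is over.

A *trajectory* is any sequence of windows and levels that the algorithm produces from arbitrary values $B\in\{0,\dots,s\}$.

**Lemma 4.** In every trajectory, the windows are dyadic intervals that tile the round, and
$$
s/4\le a\phi\le s,\qquad|\lfloor g/h\rfloor|\le1/h .
$$

*Proof:* Initially $a\phi=s$. If $a\phi\le s$, then $-\beta\le g\le1$. Hence $|\lfloor g/h\rfloor|\le1/h$ and $e^{-h}\le\phi'/\phi\le e^h$, and step 5 ensures $a'\phi'\le s$.

By induction, step 5 also gives $a'\phi'\ge e^{-h}s/2$, unless a doubling is postponed for alignment. This cannot happen twice in a row, so always $a'\phi'\ge e^{-2h}s/2\ge s/4$.

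The lengths are therefore powers of two in $[\beta s/8,sM]$. Step 5 preserves alignment, and $sM$ divides $T$. ∎

Given trajectories for all SUs, let $\phi_j(k)$ be the intensity of SU $j$ in block $k$, and put
$$
\Lambda_k=\sum_{j=1}^N\phi_j(k),\qquad G_k=\beta(1+\beta)(1+\Lambda_k)-1 .
$$
The next lemma uses the probabilistic method, as in nonadaptive conflict resolution [16].

**Lemma 5.** If $c_0$ is large enough, there is a table with the following property for all $N$-tuples of trajectories. In each of its windows $I$, with intensity $\phi$, an SU attempts at most $2s$ blocks, and it has a winning ticket in at least
$$
\beta\phi\sum_{k\in I}(1-G_k)-hs \tag{6}
$$
blocks.

*Proof:* See Appendix E. ∎

**Lemma 6.** With this table, every SU delivers a cube within some block of the round, except with probability at most $(q+\varepsilon)^{bT}$.

*Proof:* See Appendix F. ∎

*Proof of Theorem 2:* Rounds are independent, and $t$ consecutive slots of a lane contain at least $t/(bT)-2$ complete rounds. By Lemma 6, Lemma 1 applies to each copy with $D=b$ and $K=(q+\varepsilon)^{-2bT}$. Hence
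$$
J\le cN(q+\varepsilon)^{-2pbT}=\exp(O(N^2)).
$$
∎

*Proof of Proposition 2:* In each lane, pass a token cyclically among the SUs. The holder transmits in all its free slots. The token moves at the end of a block in which at least $\nu(L)$ packets were acknowledged.

Among $m$ consecutive blocks, every SU delivers a cube unless fewer than $N$ of them are open for the holder. Let $U$ be the number that are open for the holder. Then
$$
\Pr(U<N)\le\bar q^{-N}\,\mathbb E[\bar q^{\,U}]\le\bar q^{-N}(2\bar q)^m .
$$
By (5), Lemma 1 applies to each copy with $K=\exp(O(N))$. ∎

### C. Masking by Collisions

Say that SU $i$ is *masked* in an interval if, in every slot of the interval in which it transmits, at least two other SUs also transmit. The estimator then sees exactly what it would have seen had SU $i$ been muted. Even the timing of its transmissions is hidden.

**Lemma 7.** Let $\theta=\min\{q,1-q\}$ and $N\le t\le N^2/25$. For every feedback-free schedule and every interval of $t$ slots,
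$$
\Pr(\text{some SU is masked})\ge\theta^{\,35t^{3/2}/N}.
$$

*Proof:* See Appendix G. ∎

The covering step of that proof is related to the quadratic lower bounds for superimposed codes [17] and protocol sequences [11]. Those bounds do not apply directly here, since our SUs are synchronized and adaptive. Without PUs, time division would serve every SU within $N$ slots.

*Proof of Theorem 3:* Put
$$
\alpha=\min\Big\{\frac15,\ \frac{\log\rho}{105\log(1/\theta)}\Big\},\qquad t=\lfloor\alpha^2N^2\rfloor,
$$
and let $N\ge\alpha^{-2}$ and $k>t$. By Lemma 7, some SU $i$ is masked in $[k-t,k)$ with probability at least
$$
\pi\triangleq N^{-1}\theta^{\,35t^{3/2}/N}.
$$
The choice of $\alpha$ gives $\pi^3\ge N^{-3}\rho^{-t}$.

Let $\tilde x$ be the estimate of $x_k^i$ obtained by applying the estimator to the observations that would result if SU $i$ were muted in this interval. On the masking event, $\tilde x$ equals the actual estimate.

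Since there is no feedback, $\tilde x$ is independent of the process noise $w^i_{k-t-1}$ of plant $i$. Thus $x_k^i-\tilde x$ is the sum of $A_i^tw^i_{k-t-1}$ and an independent vector.

Choose a unit vector $f$ with $\|f^\top A_i^t\|\ge\rho^t$. The Gaussian variable $f^\top A_i^tw^i_{k-t-1}$ has standard deviation at least $\sigma\rho^t$, so
$$
\Pr\big(\|x_k^i-\tilde x\|\le\pi\sigma\rho^t/2\big)\le\pi/2 .
$$
The actual error therefore exceeds $\pi\sigma\rho^t/2$ with probability at least $\pi/2$. Hence
$$
\mathbb E\|x_k-\hat x_k^-\|^2\ge\frac{\sigma^2\rho^{2t}\pi^3}{8}\ge\frac{\sigma^2\rho^{\,t}}{8N^3}
$$
for all $k>t$. Since $t=\lfloor\alpha^2N^2\rfloor$, the theorem follows. ∎

## V. Numerical Example

Take two scalar plants with $A_i=3/2$, each observed in noise, and spatially independent PUs with $q=1/5$. Each plant alone is well inside the stability region, since $\rho^2q=0.45$. However, $\rho^4q=81/80>1$, so no oblivious schedule is stable by Proposition 1.

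Use aligned frames with $(D_1,\nu_1)=(20,1)$ and $(D_2,\nu_2)=(60,4)$. Then $\gamma\le7/60$. The probability of at most three free slots out of $m$ is $5^{-m}F(m)$, where $F(m)=\sum_{l\le3}\binom ml4^l$.

Consider one frame of SU 2. SU 1 transmits at most three times in it. So SU 2 delivers nothing with probability at most $5^{-60}F(60)$.

Now suppose SU 1 delivers nothing. Among its three frames, let the $j$-th be the last at whose start SU 2 has not met its quota. Then SU 2 had at most three free slots in the first $20(j-1)$ slots, and SU 1 was busy in the last $20(3-j)$. Summing over $j$ bounds the probability by
$$
5^{-40}\big(1+F(20)+F(40)\big)=721043\cdot5^{-40}.
$$

Over 60 slots the error variance grows by the factor $(9/4)^{60}$. Multiplying the two failure bounds by this factor gives less than $0.11$ for SU 1 and less than $10^{-14}$ for SU 2. The 60-slot frames are independent, and one delivery bounds the error of a scalar plant. Both mean errors are therefore bounded by convergent geometric series.

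## VI. Conclusion

We studied remote estimation in a CRSN with no base station and no feedback. For decoupled plants, local spectrum sensing alone lets any number of SUs attain their single-user stability thresholds. For identical, exponentially unstable plants within that region, with spatially independent PUs and a common clock, the least error is $\exp(\Theta(N^2))$. No feedback-free event trigger or encoder improves this order.

These are statements about stability and growth rates. Our constants are large, and we have not solved the exact tradeoff between rate and covariance. We also leave open the growth rate for heterogeneous or unsynchronized SUs, and the exact region for coupled plants outside the class in Theorem 1(b).

## Appendix

### A. Proof of Lemma 1 and of (3)

Split the state along the unstable and stable invariant subspaces of $A$. The stable part has bounded second moment. We estimate it by zero and treat its contribution to the measurements as noise.

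Let $\xi_j$ be the unstable part of $x_{jp}$. Let $\Phi$ and $\Gamma_{ir}$ be the restrictions of $A^p$ and $C_iA^r$ to the unstable subspace. Then
$$
\xi_{j+1}=\Phi\xi_j+\text{noise},\qquad y^i_{jp+r}=\Gamma_{ir}\xi_j+\text{noise}.
$$
All noise terms have bounded second moments and are independent of the delivery pattern. It suffices to construct an estimate of $\xi_m$ from the lane indices below $m$, since prediction over fewer than $p$ slots changes only the constant. We work over $\mathbb C$.

*Step 1: a cube reveals everything that its lane can observe.* The matrix $\Phi$ is invertible, and no ratio of two distinct eigenvalues of $\Phi$ is a root of unity. For $d\ge1$, the map $z\mapsto z^d$ is therefore injective on the spectrum of $\Phi$, with nonzero derivative there. Applying its local inverse to $\Phi^d$ shows that $\Phi$ is a polynomial in $\Phi^d$. In particular, $\Phi$ and $\Phi^d$ have the same invariant subspaces.

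Let $\mathcal U_{ir}$ be the unobservable subspace of $(\Phi,\Gamma_{ir})$. For a cube with generators $d_1,\dots,d_n$, define
$$
\mathcal V_0=\ker\Gamma_{ir},\qquad \mathcal V_l=\mathcal V_{l-1}\cap\Phi^{-d_l}\mathcal V_{l-1}.
$$
Each $\mathcal V_l$ contains $\mathcal U_{ir}$. If $\mathcal V_l=\mathcal V_{l-1}$, this subspace is $\Phi^{d_l}$-invariant. It is then $\Phi$-invariant and equals $\mathcal U_{ir}$. So the dimension drops until $\mathcal U_{ir}$ is reached, and $\mathcal V_n=\mathcal U_{ir}$.

The subspace $\mathcal V_n$ is the kernel of the stacked observation matrix of the cube. There are finitely many cube shapes of span at most $D$. Hence a delivered cube starting at $j$ determines $\xi_j$ modulo $\mathcal U_{ir}$ with mean-square error at most $c$.

*Step 2: propagation.* Let $\mathcal E_\mu$ be a generalized eigenspace of $\Phi$, with spectral projection $\Pi_\mu$. Both $\Phi$ and $\Pi_\mu$ preserve $\mathcal U_{ir}$, and $\|\Phi^l\Pi_\mu\|\le c(1+l)^{n-1}|\mu|^l$. So a delivered cube starting at $m-\tau$ determines $\Pi_\mu\xi_m$ modulo $\mathcal U_{ir}\cap\mathcal E_\mu$, with mean-square error at most
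$$
c(1+\tau)^{2n}|\mu|^{2\tau}. \tag{7}
$$

Let $\tau_{ir}$ be the least $\tau$ such that $[m-\tau,m)$ contains a cube of span at most $D$ delivered by SU $i$ in lane $r$. Set $\tau_{ir}=\infty$ if there is none. Let $\tau_\mu$ be the least $t\le m$ such that
$$
\mathcal E_\mu\cap\bigcap_{(i,r):\ \tau_{ir}\le t}\mathcal U_{ir}=\{0\}. \tag{8}
$$
Combining the corresponding estimates by a left inverse, of which only finitely many are needed, determines $\Pi_\mu\xi_m$ with error (7) at $\tau=\tau_\mu$. If no such $t$ exists, set $\tau_\mu=m$. The zero estimate then satisfies the same bound.

*Step 3: the tail of $\tau_\mu$.* Suppose $t<m$ and $\tau_\mu>t$. The subspace in (8) is then nonzero and invariant, so it contains an eigenvector $\zeta$. Every pair $(i,r)$ with $\Gamma_{ir}\zeta\neq0$ has $\tau_{ir}>t$.

In each lane that has such a pair, select the one with the smallest $q_i$. There are finitely many possible selections, and the lanes are independent. Therefore
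$$
\Pr(\tau_\mu>t)\le cK^p\max_\zeta\prod_{r=0}^{p-1}\big(q_r(\zeta)+\varepsilon\big)^t .
$$
Since $\kappa<1$, we can choose $\varepsilon$ so that $|\mu|^2\prod_r(q_r(\zeta)+\varepsilon)<1$ for all $(\mu,\zeta)$. The expectation of (7) at $\tau=\tau_\mu$ is then at most $cK^p$, uniformly in $m$. Summing over $\mu$ proves the lemma.

*Proof of (3).* By Step 1, the powers of $A^p$ have the same unstable eigenvectors as $A^p$. Also $C_iA^{r+p}\zeta=\mu C_iA^r\zeta$. So (2) is unchanged when $p$ is replaced by a multiple, and we may use a common $p$ for all the plants.

Each nonzero component of an eigenvector is an eigenvector of the corresponding $A_i^p$, with the same eigenvalue. Deleting the other components cannot decrease any $q_r(\zeta)$. The maximum in (2) is therefore attained within a single plant. ∎

### B. Proof of Lemma 3

Fix a lane and an interval $W$ of $t$ slots. The $O(1)$ terms below do not depend on $W$ or the offsets.

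Call SU $j$ *active* in a slot if it has transmitted fewer than $\nu_j$ times earlier in its current frame. An active SU either is busy or transmits. Its activity switches at most $2t/D_j+O(1)$ times in $W$. All SUs together transmit at most $5\beta t/4+O(1)$ times in $W$.

A frame of SU $i$ meets at most $2D_i/D_j$ frames of SU $j<i$. The SUs with smaller indices therefore transmit at most
$$
\sum_{j<i}2D_i\,\beta5^{\,j-N}\le\nu_i/2
$$
times in it. So the frame is good if SU $i$ meets its quota and no SU $j>i$ transmits in it.

Suppose that $W$ contains no good frame of SU $i$. Consider a frame of SU $i$ inside $W$ that has a slot in which no SU $j\ge i$ is active. SU $i$ met its quota in this frame, so some SU $j>i$ transmits in it. The activity of that SU must switch inside the frame. Such frames cover at most
$$
\sum_{j>i}2D_it/D_j+O(1)\le4\beta t+O(1)
$$
slots.

Label each slot of $W$ with the largest $j\ge i$ that is both active and busy, or with $0$ if there is none. A slot labeled $0$ lies in one of the frames just counted, lies in one of the two end frames, or contains a transmission. So at most $6\beta t+O(1)$ slots have label $0$.

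The label can change between adjacent slots only if some SU starts a frame there or transmits in one of the two slots. Since $1/D_j\le\nu_j/D_j$, there are at most $4\beta t+O(1)$ changes. The number of possible label sequences is therefore at most
$$
c\exp\big(t\,[H(5\beta)+5\beta\log(N+1)]\big).
$$

A fixed sequence requires one specified SU $j\ge i$ to be busy in each slot with a nonzero label. Slots are independent and $q_j\le q_i$. So the sequence has probability at most $c\,q_i^{(1-6\beta)t}$. A union bound proves the lemma for small $\beta$. No independence between SUs was used. ∎

### C. Proof of Theorem 1(b)

Let $(\mu,\zeta)$ attain (2). In cases 1 and 2, use (3) to take $\zeta$ within a single plant $i$, and use the period $p$ of that plant.

The real subspace $V=\operatorname{span}(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$ is $A^p$-invariant. Moreover, $C_lA^r$ vanishes on $V$ whenever $C_lA^r\zeta=0$. Write each $w_k$ as a sum of independent Gaussians $w_k'+w_k''$, where $w_k''$ has covariance $\sigma^2$ times the orthogonal projection onto $V$.

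Let $k$ be a multiple of $p$, and let $1\le j<k/p$. The vector $w''_{k-jp-1}$ adds $A^{jp}w''_{k-jp-1}$ to $x_k$. This term has second moment at least $\sigma^2|\mu|^{2j}$.

We will define decreasing events $\mathcal O_j$, determined by the PU process and the seed, on which the estimator's information does not depend on $w''_{k-jp-1}$. Conditioning on the PU process and the seed then gives
$$
\mathbb E\|x_k-\hat x_k^-\|^2\ge\sigma^2\sum_{1\le j<k/p}|\mu|^{2j}\Pr(\mathcal O_j). \tag{9}
$$
If $\Pr(\mathcal O_j)\ge\prod_rq_r(\zeta)^j$, each term of the sum is at least $\kappa^{pj}\ge1$, and $J=\infty$.

*Case 1.* Let $\mathcal O_j$ be the event that SU $i$ is busy in every slot of $[k-jp,k)$ whose lane $r$ satisfies $C_iA^r\zeta\ne0$. It has the required probability. On this event, no measurement taken in a free slot before $k$ depends on $w''_{k-jp-1}$.

*Case 2.* Here $p=1$, and we use the same event. If $C_i\zeta=0$, no measurement depends on $w''_{k-j-1}$. Otherwise only SU $i$ observes it, and on $\mathcal O_j$ that SU is silent throughout $[k-j,k)$.

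*Case 3.* Put $\mathcal S_r=\{l:C_lA^r\zeta\neq0\}$. Let $\mathcal O_j$ be the event that no slot of $[k-jp,k)$ carries a delivery from $\mathcal S_r$, where $r$ is the lane of that slot.

Consider one slot, and condition on the past and the seed. This fixes the members of $\mathcal S_r$ that will transmit if free. A delivery from $\mathcal S_r$ requires exactly one of them to be free.

If there is such a member $l$, condition also on the availability of the others. The probability is then at most
$$
\max\{q_l,1-q_l\}=1-q_l\le1-q_r(\zeta).
$$
If there is no such member, the probability is zero. Multiplying over the slots gives the required bound on $\Pr(\mathcal O_j)$. ∎

### D. Proofs of Proposition 1 and Corollary 2

*Proposition 1.* Put $q_*=\min\{q,1/2\}$ and condition on the seed. If $m\ge1$ SUs attempt a slot, it carries a delivery with probability at most $1-q_*$. For $q\le1/2$ this was shown in case 3 above. For $q>1/2$, an odd number of them are free with probability $(1-(2q-1)^m)/2\le1/2$.

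The delivery probabilities $\pi_i$ in any slot therefore satisfy
$$
\prod_i(1-\pi_i)\ge1-\sum_i\pi_i\ge q_* .
$$
Let $\mathcal O_j^i$ be the event that SU $i$ delivers nothing in $[k-j,k)$. Independence across slots and the arithmetic-geometric mean inequality give $\sum_i\Pr(\mathcal O_j^i)\ge Nq_*^{\,j/N}$.

Apply the argument of (9) to each plant, with $p=1$ and an eigenvalue of modulus $\rho$. This gives
$$
J\ge\sigma^2N\sum_{j\ge1}\big(\rho^2q_*^{1/N}\big)^j ,
$$
which is finite only if $\rho^{2N}q_*<1$. ∎

*Corollary 2.* Use a single lane. For every $\varepsilon'>0$, a run of $l$ slots busy for SU $j$ has conditional probability at most $c(q_j+\varepsilon')^l$ given the past.

A label sequence in Appendix B has at most $4\beta t+O(1)$ runs. The resulting factor $c^{4\beta t}$ is absorbed by taking $\beta$ small, so Lemma 3 still holds. Apply Lemma 1 to each plant with $p=1$. Its proof then uses no independence in time.

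For the converse, all stationary probabilities are positive. Hence a busy run of length $j$ has probability at least $c\,q_i^j$, and (9) diverges if $\rho(A_i)^2q_i\ge1$. ∎

### E. Proof of Lemma 5

For each SU and block, independently, draw the prices from a unit-rate Poisson process on $[0,2/\beta]$. Give the tickets independent uniform ranks.

*Fixed trajectories.* Consider a block with total intensity $\Lambda$, and an SU with intensity $\phi$. The number of played tickets is Poisson with mean $\Lambda$. Each belongs to this SU with probability $\phi/\Lambda$, and at most one wins.

By the identity $(l+1)\Pr(l+1\text{ tickets})=\Lambda\Pr(l\text{ tickets})$, the SU wins with probability $\phi$ times the probability that one additional ticket of uniform rank would win.

The additional ticket outranks all the others with probability
$$
\frac1L\sum_{l=1}^Le^{-\Lambda l/L}\ge\frac{1-e^{-\Lambda}}{\Lambda}-\frac1L\ge\frac1{1+\Lambda}-\frac1L .
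$$
There are more than $L$ other tickets with probability at most $\Lambda/L$. Use $1/(1+\Lambda)\ge2\beta-\beta^2(1+\Lambda)$ and $L=\beta^{-3}$. The SU then wins block $k$ with probability at least
$$
\phi\big(2\beta-\beta^2(1+\beta)(1+\Lambda_k)\big)=\beta\phi(1-G_k).
$$

Blocks are independent. The expected numbers of wins and of attempts in a window are both at most $a\phi\le s$. By Chernoff bounds, (6) fails with probability at most $e^{-h^2s/2}$, and there are more than $2s$ attempts with probability at most $e^{-s/3}$.

*Counting.* Here $O(\cdot)$ hides constants depending only on $\beta$, not on $c_0$. Windows have length at least $\beta s/8$, so there are $O(M)$ possible intervals $I$. There are $N\le M$ SUs and $O(M)$ levels. This counts all the events that concern attempts.

The event concerning wins depends only on the SU, the interval $I$, and the intensities of all SUs within $I$. Since $1-G_k\le2-\beta\Lambda_k$, the bound (6) is trivial unless
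$$
\sum_{k\in I}\Lambda_k\le2|I|/\beta. \tag{10}
$$
We count the restrictions to $I$ of the $N$-tuples of trajectories that satisfy (10).

Each window contained in $I$ contributes at least $s/4$ to the left side of (10), and $|I|\le sM$. So there are at most $8M/\beta$ such windows. Every other window that meets $I$ contains it, because the windows are dyadic. In total, at most $9M/\beta$ windows meet $I$.

Let $\underline z_j$ be the lowest level of SU $j$ in $I$. By (10),
$$
h^2\sum_j\underline z_j\le\sum_je^{h^2\underline z_j}\le2M/\beta .
$$
Consecutive levels differ by at most $1/h$. The levels of the $N$ SUs at the start of $I$ therefore sum to $O(M)$.

A restriction is determined by the following data:

- the $N$ starting levels and the $N$ window counts, which are nonnegative integers with sum $O(M)$;
- the $N$ starting window lengths, each with at most three choices by Lemma 4;
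- at most $9M/\beta$ level increments, each with at most $2/h+1$ choices.

The later window lengths follow from step 5 of Algorithm 1. There are at most $2^{m+N}$ lists of $N$ nonnegative integers with sum at most $m$. So there are $e^{O(M)}$ restrictions.

Since $s\ge c_0M$, the union bound is less than one for large $c_0$. A suitable table therefore exists. ∎

### F. Proof of Lemma 6

Let $S=\sum_{k<T}\Lambda_k$. Let $Y$ be the number of attempted pairs (SU, block), and let $X$ be the number of these that are closed.

*Step 1: high intensity requires many closed attempts.* In every window,
$$
\log\phi'-\log\phi\le\frac hs\Big(B-\beta\phi a+\frac{2\beta a}M\Big). \tag{11}
$$
If the update is not clipped at $0$, the left side is at most $h^2\lfloor g/h\rfloor\le hg$, which proves (11). If it is clipped at $0$, then $\phi\le e^h/M\le2/M$. The left side is then nonpositive and the right side is nonnegative.

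Each SU starts at the lowest level, so the left sides sum to a nonnegative number over its windows. Summing over all SUs and using $N\le M$ gives the first inequality below. Lemmas 4 and 5 give the second:
$$
X\ge\beta S-2\beta T,\qquad Y\le8S. \tag{12}
$$

*Step 2: failure requires high intensity.* Suppose that some SU has no block that is both winning and open. Then all of its winning blocks are attempted and closed. The quantity (6) is at most $2\beta\phi a\le s$, so $B$ is at least (6) in each of its windows $I$. Hence
$$
g\ge-\frac{\beta\phi}s\sum_{k\in I}G_k-h. \tag{13}
$$
We claim that
$$
\frac1{\phi'}-\frac1\phi\le\frac{\beta^3}s\sum_{k\in I}(G_k+12\beta). \tag{14}
$$

If the update is clipped at $Z$, then $\phi'\ge\phi\ge2e^{-h}/\beta\ge1/\beta$. The left side of (14) is nonpositive and every $G_k$ is positive, so (14) holds.

Otherwise $\phi'\ge\phi e^\Delta$, where $\Delta=h^2\lfloor g/h\rfloor$ satisfies $|\Delta|\le h$ and $\Delta\ge hg-h^2$. Using $e^{-\Delta}\le1-\Delta+\Delta^2$ and (13), we get
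$$
\frac1{\phi'}-\frac1\phi\le\frac{-hg+2h^2}\phi\le\frac{h\beta}s\sum_{k\in I}G_k+\frac{3h^2}\phi .
$$
Since $1/\phi\le4a/s$ and $h=\beta^2$, this proves (14).

Sum (14) over the windows of this SU. The left sides total at least $-M$, and $sM/\beta^3=\beta T$. Therefore
$$
\beta(1+\beta)(T+S)-T=\sum_{k<T}G_k\ge-13\beta T .
$$
It follows that $\beta(T+S)\ge(1-14\beta)T$, so $\beta S\ge(1-15\beta)T$. Together with (12), this gives
$$
X\ge(1-17\beta)T\ge T/2,\qquad Y\le\frac{8(X+2\beta T)}\beta\le\frac{16X}\beta. \tag{15}
$$

*Step 3: probability.* Whether an SU attempts a block is decided by the earlier blocks. The pairs (SU, block) are closed independently, each with probability at most $\bar q$.

Give each attempted pair the factor $1/(2\bar q)$ if it is closed and $1/2$ if it is open. Each factor has conditional mean at most one. So the product $2^{-Y}\bar q^{-X}$ has mean at most one.

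Under (15), this product is at least $(2^{16/\beta}\bar q)^{-(1-17\beta)T}$. By Markov's inequality and (5), failure has probability at most
$$
(q+\varepsilon/2)^{(1-17\beta)bT}\le(q+\varepsilon)^{bT}.
$$
∎

### G. Proof of Lemma 7

Condition on all plant variables, the seed, and the PU states before the interval. The availabilities in the interval form an $N\times t$ array $\omega$ of independent bits.

The transmissions of SU $i$ depend only on row $i$ of $\omega$, and they do so causally. Call an SU *eager* in a slot if it would transmit were that slot free for it. Eagerness is determined by the earlier entries of its row.

*Step 1: a modified array.* Put $m=\lceil6t/N\rceil\le7t/N$. We build an array $\omega'$ column by column, overwriting some entries of $\omega$. An SU is *live* while fewer than $m$ of its entries have been overwritten.

In each slot, find the live SUs that are eager under the columns of $\omega'$ built so far.

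- If there are at most two, overwrite their entries with $0$.
- If there are at least three, overwrite the entries of the three with the smallest indices with $1$.

Copy all other entries from $\omega$. An overwrite counts even when it leaves the value unchanged.

There are at most $3t$ overwrites, so at least $N/2$ SUs remain live to the end. Whenever one of these transmits under $\omega'$, the second case applies, and at least two other SUs transmit in that slot.

*Step 2: few SUs suffice to mask one.* Work with the transmissions under $\omega'$, and break all ties by a fixed rule.

Start with an empty set $\mathcal H$ of SUs. Call a slot *deficient* if fewer than two members of $\mathcal H$ transmit in it. While some SU outside $\mathcal H$ transmits in at least $\sqrt t$ deficient slots, add it to $\mathcal H$.

Give each slot a deficit equal to the number of further transmitters it needs to reach two. The total deficit starts at $2t$, and each addition reduces it by at least $\sqrt t$. The process therefore stops with $|\mathcal H|\le2\sqrt t<N/2$.

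Choose an SU $i\notin\mathcal H$ that remained live to the end. It transmits in fewer than $\sqrt t$ deficient slots. For each of these slots, add two other transmitters to $\mathcal H$, which is possible by Step 1. Now $|\mathcal H|\le4\sqrt t$.

Since there is no feedback, SU $i$ is masked under every array that agrees with $\omega'$ on the rows $\mathcal H\cup\{i\}$. The number of overwritten entries in those rows is at most
$$
m(4\sqrt t+1)\le35t^{3/2}/N .
$$

*Step 3: probability.* The construction never reads an entry that it overwrites. So all arrays that agree with $\omega$ outside the overwritten positions produce the same positions and the same $\omega'$, $\mathcal H$ and $i$.

These classes of arrays partition the sample space. Conditional on a class, the bits of $\omega$ in the overwritten positions are still independent, with their original law. With conditional probability at least $\theta^{35t^{3/2}/N}$, those in the rows $\mathcal H\cup\{i\}$ already equal their values in $\omega'$. SU $i$ is then masked under $\omega$ itself.

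Averaging over the classes and the initial conditioning proves the lemma. ∎
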